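\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\htp}{^{\sf H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\DE}{\overline{\mathcal{I}}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Am}{\mathbf{A}}\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}\newcommand{\Id}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Pm}{\mathbf{P}}\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Wm}{\mathbf{W}}\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Om}{\boldsymbol{\Omega}}\newcommand{\Pim}{\boldsymbol{\Pi}}
\newcommand{\Thm}{\boldsymbol{\Theta}}\newcommand{\rh}{\boldsymbol{\rho}}
\newcommand{\gv}{\mathbf{g}}\newcommand{\hv}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\wv}{\mathbf{w}}
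\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Error Bounds for Deterministic Equivalents of Correlated Fading Channels, Uniform in SNR and System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study channel matrices whose independent columns have arbitrary, possibly noncommuting, covariance matrices. We bound the error of their deterministic equivalents for all dimensions, path losses and signal-to-noise ratios (SNR). The fixed-point equations supply a number for each user, an inverse diversity order after interference suppression. Suppose that these numbers are at most $\eps$, and that the fading is Rayleigh or is generated by i.i.d.\ variables with a bounded density and a finite eighth moment. Then the error per user in the ergodic mutual information is at most $C\eps\log^c(e/\eps)$, where $C$ and $c$ depend only on the fading law. A bound of the same form holds for the mean squared deviation, averaged over users, between the errors of the linear minimum mean square error (LMMSE) detector and their predictions. Both bounds are optimal in $\eps$ up to the logarithmic factor. For Rayleigh-faded distributed antenna systems with uncorrelated sites, at least $M$ antennas per site and well-conditioned correlation within each site, this determines the ergodic capacity region within $O(M^{-1}\log^3M)$ nats per user, for every geometry and all transmit powers.
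\end{abstract}

\section{Introduction}
Deterministic equivalents are a standard tool for the design of large antenna arrays and distributed antenna systems. They replace an average over the fading by a few fixed-point equations. The theorems behind them, however, keep the SNR fixed and require covariance matrices of bounded norm. A distributed network meets neither requirement in a useful way: its path gains span many orders of magnitude, and each user reaches only a small part of the antennas. In this paper, we ask how accurate the equations are for a given finite system. We show that their solution certifies its own accuracy.

We use the channel model of Hoydis, Debbah and Kobayashi \cite{hdk}. A receiver with $N$ antennas observes $K$ users through
\begin{align}\label{eq:model}
\mathbf y=\Hm\mathbf x+\mathbf n,\qquad \Hm=[\hv_1\cdots\hv_K],\qquad \hv_j=\Rm_j\wv_j,
\end{align}
where $\E\,\mathbf x\mathbf x\htp=\Id$ and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\Id)$. The matrices $\Rm_j\in\mathbb C^{N\times N}$ are deterministic, and the vectors $\wv_j$ are independent and centered with $\E\,\wv_j\wv_j\htp=\Id$. Write $\Am_j=\Rm_j\Rm_j\htp$. Since the $\Rm_j$ are arbitrary, they absorb the transmit powers, the noise level and the customary factor $K^{-1/2}$. Three cases will serve as examples.

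\textit{Distributed Antenna Systems:} The antennas are grouped into sites. Each $\Am_j$ has one diagonal block per site, scaled by the path gain from user $j$.

\textit{Large-scale MIMO:} Each user has its own correlation matrix. These matrices may be singular and need not share eigenvectors.

\textit{MIMO Multiple Access Channel (MAC):} The columns are grouped by transmitter, and columns of one transmitter have comparable covariance matrices.

The quantities of interest are the mutual information for Gaussian inputs and the errors of the LMMSE detector,
\begin{align}
\MI=\log\det(\Id+\Hm\Hm\htp),\qquad \mse_j=1-\hv_j\htp(\Id+\Hm\Hm\htp)^{-1}\hv_j=\frac1{1+\gamma_j}.
\end{align}
Here $\gamma_j$ is the signal-to-interference-plus-noise ratio (SINR) of user $j$, and logarithms are natural. The LMMSE detector is the benchmark that the polynomial expansion detectors of \cite{hdk} approximate. The deterministic equivalent of $\gamma_j$ is the solution $\delta_j\ge0$ of
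\begin{align}\label{eq:fp}
\delta_j=\tr\Am_j\Tm,\qquad \Tm=\Big(\Id+\sum_{k=1}^K\frac{\Am_k}{1+\delta_k}\Big)^{-1},
\end{align}
and that of $\MI$ is
\begin{align}\label{eq:de}
\DE=\log\det\Tm^{-1}+\sum_{j=1}^Kc_j,\qquad c_j=\log(1+\delta_j)-\frac{\delta_j}{1+\delta_j}.
\end{align}
Our bounds depend on the covariance matrices only through the numbers
\begin{align}\label{eq:eps}
\eps_j=\frac{\|\Tm^{1/2}\Am_j\Tm^{1/2}\|}{1+\tr\Am_j\Tm}\in[0,1),
\end{align}
where $\|\cdot\|$ is the spectral norm. The number $\eps_j$ is small if the predicted SINR of user $j$ is small or is collected from many directions. For Rayleigh fading and $\max_j\eps_j\le\eps\le1$, we prove
\begin{align*}
\frac1K\big|\E\MI-\DE\big|\le C\eps\log^3\frac e\eps,\qquad
\frac1K\sum_{j=1}^K\E\Big(\mse_j-\frac1{1+\delta_j}\Big)^2\le C\eps\log^4\frac e\eps
\end{align*}
with an absolute constant $C$. Similar bounds hold for non-Gaussian fading with a bounded density and a finite eighth moment. Slightly weaker ones hold when only the average of the $\eps_j$ is small.

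Deterministic equivalents were established for variance profiles in \cite{hln}, for the MIMO MAC in \cite{cds}, and for the model \eqref{eq:model} in \cite{wagner}. They were turned into moment recursions in \cite{hdk}. Recently, Zhuang \emph{et al.}\ \cite{zhuang} treated general Gaussian correlation with covariance eigenvalues bounded above and below. For independent columns their error in $\E\MI$ is $O(1/N)$, which is better than ours in that regime. All these results are for a fixed SNR. The nonasymptotic resolvent bounds of \cite{bbvh} allow very general covariances, but grow polynomially with the SNR.

The noise-free square case has been studied in connection with permanents and mixed discriminants. For Gaussian columns, the results of Barvinok \cite{barv99} and Gurvits \cite{gurvits} give an error bounded by a constant per column. A vanishing error per column is known for independent entries with comparable variances \cite{frz} or under connectivity conditions \cite{rz}. For skew-symmetric matrices, \cite{rsz} combines an expansion condition with a bound on the largest entry of the doubly stochastic scaling; \eqref{eq:eps} is a matrix analogue of that entry. Han and Song \cite{hansong} recently proved the circular law for every doubly stochastic variance profile whose largest entry tends to zero, under a continuity condition on the entries. Their result needs no connectivity and is the closest to ours. It concerns independent entries, which correspond to diagonal $\Rm_j$. For well-conditioned noncommuting covariance matrices, the expected determinant was estimated in \cite{barv16}.

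Our proof uses neither the stability of \eqref{eq:fp} nor a bound on the smallest singular value. We bound the expected determinant from below by Gurvits' method \cite{gurvits}. We bound it from above by processing the users in random order, a device familiar from Radhakrishnan's proof of Bregman's theorem \cite{radha}. As in \cite{barv99}, we then move the expectation outside the logarithm one user at a time. The main new step shows that the loss at each stage is controlled by a small fraction of the loss already incurred. The resulting differential inequality reduces the loss per user from a constant to nearly $\eps$.

Section~\ref{sec:rel} collects notation and known results. The error bounds are stated in Section~\ref{sec:main} and applied to the three examples in Section~\ref{sec:perf}. Section~\ref{sec:ex} examines their sharpness, and Section~\ref{sec:con} concludes.

\section{Related Results}\label{sec:rel}
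A polynomial with nonnegative coefficients is log-convex in the logarithms of its variables. By the Cauchy--Binet formula, this applies to $\det(\Id+\sum_jt_j\Am_j)$. Hence $\log\det(\Id+\sum_jt_j\Am_j)+\sum_j(t_j-1-\log t_j)$ is strictly convex and coercive in $(\log t_j)_j$. Its critical point equations are \eqref{eq:fp} with $t_j=1/(1+\delta_j)$. Thus \eqref{eq:fp} has a unique nonnegative solution for every finite system, and $\DE$ is the minimum of this function. Put
\begin{align*}
q_j=\frac1{1+\delta_j},\qquad r_j=1-q_j,\qquad \Om_j=q_j\Tm^{1/2}\Am_j\Tm^{1/2}.
\end{align*}
Then
\begin{align}\label{eq:white}
\Tm+\sum_j\Om_j=\Id,\qquad \tr\Om_j=r_j,\qquad \|\Om_j\|=\eps_j,\qquad c_j=q_j-1-\log q_j.
\end{align}
For a fixed $\Mm\succ0$ and a square-integrable random vector $\gv$, we will often use
\begin{align}\label{eq:rankone}
\E\det(\Mm+\gv\gv\htp)=\det\Mm\,\big(1+\tr\Mm^{-1}\E\,\gv\gv\htp\big).
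\end{align}

\begin{definition}[Stable polynomial]
A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part.
\end{definition}

\begin{lemma}[{see \cite[Section 3 and Lemma 5.7]{mss}}]\label{lem:stable}
If all $\Bm_k\succeq0$, then $\det(\Id+\sum_kz_k\Bm_k)$ is stable. Fixing a variable of a stable polynomial at a real value gives a stable polynomial or zero. If $G$ is stable and positive on the closed nonnegative orthant, then each $\partial_i\log G$ is nonincreasing in every variable on that orthant.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.4]{tropp}}]\label{lem:tropp}
For independent bounded Hermitian random matrices $\Xm_k$,
$$\E\tr\exp\Big(\sum_k\Xm_k\Big)\le\tr\exp\Big(\sum_k\log\E e^{\Xm_k}\Big).$$
\end{lemma}

\begin{lemma}[{\cite[Lemma B.26]{bs}, \cite{bc}}]\label{lem:iid}
(i) If $\wv$ has i.i.d.\ centered entries of unit variance and finite eighth moment, then $\E|\wv\htp\Bm\wv-\tr\Bm|^4\le C(\tr\Bm\Bm\htp)^2$ for every $\Bm$, where $C$ depends only on that moment.
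(ii) If independent random vectors in $\mathbb R^d$ have densities bounded by $B_1,\dots,B_n$, their sum has a density bounded by $(e^{-1}\sum_iB_i^{-2/d})^{-d/2}$.
\end{lemma}

\section{Uniform Error Bounds}\label{sec:main}
The results of this section hold for all $N$, $K$ and $\Rm_1,\dots,\Rm_K$. They are proved in the appendix. Throughout, $\eps\in(0,1]$ and
$$\ell=\log(e/\eps).$$
The first theorem needs nothing about the fading beyond \eqref{eq:model}.

\begin{theorem}\label{th:det}
If $\frac1K\sum_j\eps_j\le\eps$, then
$$\frac12\sum_{j=1}^K\eps_j^2\ \le\ \log\E\det(\Id+\Hm\Hm\htp)-\DE\ \le\ 60K\eps\ell.$$
\end{theorem}

To exchange the logarithm and the expectation, we need one property of each fading vector.

\begin{definition}[Regular fading]\label{def:reg}
Let $\kappa\ge1$. The fading is \emph{$\kappa$-regular} if, for every $j$ and every $\rh\succeq0$ with $\tr\rh\le1$,
$$\E\log\big(1-\tr\rh+\wv_j\htp\rh\wv_j\big)\ge-\kappa\tr\rh^2.$$
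\end{definition}

\begin{proposition}\label{prop:reg}
Rayleigh fading, $\wv_j\sim\mathcal{CN}(\mathbf 0,\Id)$, is $1$-regular. Suppose more generally that the entries of the $\wv_j$ are i.i.d., with zero mean, unit variance, finite eighth moment and a bounded density on $\mathbb R$ or on $\mathbb C$. Then the fading is $\kappa$-regular, with $\kappa$ depending only on the law of the entries.
\end{proposition}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let the fading be $\kappa$-regular. Then
\begin{align}\label{eq:main}
\frac1K\big|\E\MI-\DE\big|\le C_\kappa\Delta,\qquad
\frac1K\sum_{j=1}^K\E\Big(\mse_j-\frac1{1+\delta_j}\Big)^2\le C_\kappa\,\ell\,\Delta,
\end{align}
where $C_\kappa$ depends only on $\kappa$, in each of the following cases:
\begin{itemize}
\item[(a)] $\max_j\eps_j\le\eps$ and $\Delta=\eps\,\ell^{\kappa+2}$;
\item[(b)] $\frac1K\sum_j\eps_j\le\eps$ and $\Delta=\eps\,\ell\,e^{2\sqrt{\kappa\ell}}$.
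\end{itemize}
\end{theorem}

\begin{remark}
In case (b), $\Delta=\eps^{1-o(1)}$ as $\eps\to0$, and a small fraction of the users may have no diversity at all. Consider any sequence of systems with $\kappa$ fixed. The two theorems show that $\DE$, $\E\MI$ and $\log\E e^{\MI}$ all agree up to $o(K)$ \emph{if and only if} $\frac1K\sum_j\eps_j\to0$. We do not claim necessity for the agreement of the first two alone.
\end{remark}

\begin{remark}\label{rem:ds}
The bounds pass to the noise-free limit. Let $N=K$ and $\Rm_j=\sqrt{\snr}\,\Thm_j^{1/2}$, where $\Thm_j\succeq0$, $\sum_j\Thm_j=\Id$, $\tr\Thm_j=1$ and $\|\Thm_j\|\le\eps$. Then $\delta_j(1+\delta_j)=\snr$ and $\Om_j=r_j\Thm_j$, and $\DE-K\log\snr\to-K$ as $\snr\to\infty$. For $\mathbf G=[\Thm_1^{1/2}\wv_1\cdots\Thm_K^{1/2}\wv_K]$ and $\kappa$-regular fading, monotone convergence gives
$$\E|\det\mathbf G|^2\le e^{-K+60K\eps\ell},\qquad \big|\E\log|\det\mathbf G|^2+K\big|\le C_\kappa K\eps\ell^{\kappa+2}.$$
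The first quantity is the mixed discriminant of $\Thm_1,\dots,\Thm_K$. In contrast with \cite{barv16}, no lower bound on their eigenvalues is required.
\end{remark}

\section{Performance Analysis}\label{sec:perf}
Once \eqref{eq:fp} has been solved, the $\eps_j$ can be read off. For the systems of the introduction, they can also be bounded in advance.

\begin{theorem}\label{th:models}
One always has $\eps_j\le\|\Am_j\|$. Moreover, for $\chi\ge1$, each of the following conditions implies $\max_j\eps_j\le\chi^2/M$.
\begin{itemize}
\item[(i)] The antennas are partitioned into sites of at least $M$ antennas. Every $\Am_j$ is block diagonal along this partition, and each block is zero or has condition number at most $\chi$.
\item[(ii)] The columns are partitioned into groups of at least $M$ columns, and $\Am_j\preceq\chi\Am_k$ whenever $j$ and $k$ are in the same group.
\end{itemize}
\end{theorem}
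\begin{IEEEproof}
The first claim follows from $\Tm\preceq\Id$. Under (i), each block of $\Tm^{-1}$ is a sum of positive definite matrices of condition number at most $\chi$, so it has condition number at most $\chi$. Each nonzero block of $\Om_j$ therefore has condition number at most $\chi^2$. Its trace is at most one, so its norm is at most $\chi^2/M$. Under (ii), we have $\delta_k\le\chi\delta_j$ within a group, so $q_j\le\chi q_k$ and $\Om_j\preceq\chi^2\Om_k$. Summing over $k$ in the group and using \eqref{eq:white} gives $M\Om_j\preceq\chi^2\Id$.
\end{IEEEproof}

Under the bounded-norm scaling of \cite{hdk,wagner}, $\|\Am_j\|=O(\snr/K)$. For regular fading, the errors in \eqref{eq:main} then vanish whenever $\snr=o(K)$. Conditions (i) and (ii) place no restriction on the SNR. Condition (ii) allows arbitrary receive correlation matrices, of any rank, for any number of transmitters. Condition (i) allows arbitrary path gains between users and sites. For example, take $\Am_j=\operatorname{diag}(p_jd_{1j}^{-\beta},\dots,p_jd_{Nj}^{-\beta})$ as in \cite{hdk}, with powers $p_j$ and distances $d_{ij}$. Then (i) holds with $\chi=2^\beta$ if every site has at least $M$ antennas and a diameter no larger than its distance to the nearest user.

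For $S\subseteq\{1,\dots,K\}$, let $\MI_S$ and $\DE_S$ refer to the system with only the users in $S$. With channel knowledge at the receiver only, the ergodic capacity region $\mathcal C$ consists of the nonnegative rate vectors with $\sum_{j\in S}R_j\le\E\MI_S$ for all $S$ \cite[Chapter 10]{tv}. Define $\overline{\mathcal C}$ in the same way from the $\DE_S$.

\begin{corollary}
Assume $\kappa$-regular fading and condition (i) with $M\ge\chi^2$. Put
$$\omega=C_\kappa\frac{\chi^2}M\log^{\kappa+2}\frac{eM}{\chi^2}.$$
If $(R_j)_j$ belongs to one of the regions $\mathcal C$ and $\overline{\mathcal C}$, then $(\max\{R_j-\omega,0\})_j$ belongs to the other.
\end{corollary}
\begin{IEEEproof}
Every subsystem satisfies (i), so $|\E\MI_S-\DE_S|\le\omega|S|$. Both set functions are nondecreasing; for $\DE_S$, use its description as a minimum in Section~\ref{sec:rel}. The constraint for $S$ on the reduced rates now follows from the original constraint for $\{j\in S:R_j>\omega\}$.
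\end{IEEEproof}

The gap $\omega$ does not depend on the number of users, the number of sites, their positions or the transmit powers.

\section{Exactly Solvable Examples}\label{sec:ex}
Consider isolated cells with $M$ users and $M$ antennas each. Let $\Am_j$ equal $(\snr/M)\Id_M$ on the cell of user $j$ and zero elsewhere, so that $\eps_j\le1/M$. A standard complex Gaussian $M\times M$ matrix has $\E\log|\det|^2=\sum_{k=1}^M\psi(k)=M\psi(M+1)-M$, where $\psi$ is the digamma function. By Remark~\ref{rem:ds}, Rayleigh fading gives
$$\lim_{\snr\to\infty}\frac1K\big(\E\MI-\DE\big)=\psi(M+1)-\log M\ge\frac1{3M}.$$
If instead each cell has a single user and $\snr=1$, then $\mse_j=1/(1+\|\hv_j\|^2)$, whose variance is asymptotic to $1/(16M)$. Hence neither bound in \eqref{eq:main} can be replaced by $o(\eps)$.

The first example also explains two features of Theorem~\ref{th:main}. First, moment conditions alone do not suffice. With equiprobable entries $\pm1$ and $M\ge2$, each cell has a singular channel matrix with probability at least $2^{-M}$, so $\DE-\E\MI\to\infty$ as $\snr\to\infty$. Second, the mean square error cannot be replaced by the SINR in decibels. Under Rayleigh fading, $\gamma_j/\snr$ converges to an exponential variable with mean $1/M$, whereas $\delta_j\sim\sqrt{\snr}$.

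\section{Conclusion}\label{sec:con}
For regular fading, the accuracy of the deterministic equivalents of \eqref{eq:model} is controlled by the numbers $\eps_j$ alone. The bounds hold at every SNR and system size, for arbitrary covariance matrices, and have the optimal exponent in $\eps$. We have not optimized the constants or the logarithmic factors, and the present constants are too large to be informative for small arrays. The LMMSE bound is an average over users. Channels with a line-of-sight component are not treated.

\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{prop:reg}]
Let $Y=1-\tr\rh+\wv\htp\rh\wv$, so that $\E Y=1$. We may assume $k=\tr\rh^2>0$. Let $\rho_i$ and $\vv_i$ be the eigenvalues and unit eigenvectors of $\rh$.

Suppose first that $\wv$ is Gaussian. For $t>0$, the function $h(x)=\int_0^t(1+ux)^{-1}du$ is convex on $[0,\infty)$. By Jensen's inequality,
$$-\log\E e^{-tY}=(1-\tr\rh)h(0)+\sum_i\rho_ih(\rho_i)\ge h(k)=\frac1k\log(1+tk).$$
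So the Laplace transform of $Y$ is at most that of a Gamma variable with mean one and shape $1/k$. Since $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$, we obtain $\E\log Y\ge\psi(1/k)-\log(1/k)\ge-k$.

In the general case, write $\log_-y=\max\{-\log y,0\}$. We have $-\log y\le1-y+(y-1)^2+\mathbf 1_{\{y<1/2\}}\log_-y$. Lemma~\ref{lem:iid}(i) gives $\E(Y-1)^4\le Ck^2$, and hence $\Pr(Y<1/2)\le16Ck^2$. By the Cauchy--Schwarz inequality,
$$-\E\log Y\le\sqrt C\,k\,\big(1+4(\E\log_-^2Y)^{1/2}\big).$$
The function $\log_-^2$ is convex, and $Y$ is a convex combination of $1$ and the $|\vv_i\htp\wv|^2$. It therefore suffices to show $\Pr(|\vv\htp\wv|\le t)\le C't$ for all unit vectors $\vv$ and $t\le1$. For a density on $\mathbb C$, this follows from Lemma~\ref{lem:iid}(ii) with $d=2$. For real entries, the real or the imaginary part of $\vv$ has norm at least $2^{-1/2}$, and we use $d=1$.
\end{IEEEproof}

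\medskip
Both theorems rest on the following construction, for which we assume $\frac1K\sum_j\eps_j\le\eps$. Give the users independent labels $\tau_j$, uniform on $[0,1]$ and independent of the fading. Let $S(\theta)=\{j:\tau_j<\theta\}$ and $[K]=\{1,\dots,K\}$. Define
\begin{align*}
f_j=\min\{1,\eps+6\ell\eps_j\},\qquad
\Nm_S=\Id+\sum_{k=1}^Kf_kq_k\Am_k+\sum_{k\in S}q_k\Am_k,\qquad
\lambda_j=q_j\big\|\Rm_j\htp\Nm_{S(\tau_j)}^{-1}\Rm_j\big\|.
\end{align*}
The $\lambda_j$ are random only through the labels. By \eqref{eq:white},
\begin{align}\label{eq:full}
\log\det\Nm_{[K]}+\sum_jc_j=\DE+\log\det\Big(\Id+\sum_jf_j\Om_j\Big)\le\DE+\sum_jf_j.
\end{align}

\begin{lemma}[Random order]\label{lem:order}
There are nonnegative functions $\beta_j$ of the labels such that
\begin{align}\label{eq:lam}
\lambda_j\le\frac{49\eps_j}{\eps+\tau_j}+\beta_j,\qquad \sum_j\E\beta_j\le3K\eps^2.
\end{align}
Consequently,
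\begin{align}\label{eq:a}
\sum_jf_j+\sum_j\E\lambda_j\le a:=60K\eps\ell.
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $\theta\in(0,1/2]$ and let $\xi_j=\mathbf 1_{\{\tau_j<\theta\}}$. Put
$$\Wm=\Tm^{1/2}\Nm_{S(\theta)}\Tm^{1/2}=\Tm+\sum_j(f_j+\xi_j)\Om_j.$$
Then $\eps\Id\preceq\Wm\preceq2\Id$. Let $\Pm$ be the spectral projector of $\Tm$ for the eigenvalues below $1/2$, and $\Pm^\perp=\Id-\Pm$. Since $\tr(\Id-\Tm)\le K$, the rank of $\Pm$ is at most $2K$. We have $\Pm^\perp\preceq2\Tm\preceq2\Wm$ and $\Pm\Wm\Pm\preceq2\Wm+2\Pm^\perp\Wm\Pm^\perp\preceq10\Wm$.

Regard $\Pm\Wm\Pm$ as an operator on the range of $\Pm$, and let $\Pim_\theta$ be its spectral projector for the eigenvalues below $\theta/2$. Then
\begin{align}\label{eq:Winv}
\Wm^{-1}\preceq12(\Pm\Wm\Pm+\Pm^\perp)^{-1}\preceq\frac{24}\theta\Id+\frac{12}\eps\Pim_\theta.
\end{align}
To bound the rank of $\Pim_\theta$, put $z=6\ell/\theta$. From $\log(1-x)\le-x$ and $1-e^{-x}\ge x/(1+x)$,
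$$\log\E\exp\big(-z(f_j+\xi_j)\Pm\Om_j\Pm\big)\preceq-\Big(zf_j+\frac{6\ell}{1+z\eps_j}\Big)\Pm\Om_j\Pm\preceq-6\ell\,\Pm\Om_j\Pm.$$
The last step uses $z\ge6\ell$ if $f_j=1$. Otherwise it uses $x+1/(1+x)\ge1$ with $x=z\eps_j$. Also $-z\Pm\Tm\Pm\preceq-6\ell\,\Pm\Tm\Pm$. Lemma~\ref{lem:tropp} and \eqref{eq:white} give $\E\tr e^{-z\Pm\Wm\Pm}\le2Ke^{-6\ell}$, the trace being taken on the range of $\Pm$. Hence $\E\tr\Pim_\theta\le2Ke^{-3\ell}$.

Set $\beta_j=(12/\eps)\tr\Om_j\Pim_{\tau_j/2}$. Since $\Nm_{S(\tau_j)}\succeq\Nm_{S(\tau_j/2)}$, \eqref{eq:Winv} gives $\lambda_j\le48\eps_j/\tau_j+\beta_j$. We also have $\lambda_j\le\eps_j/\eps$, and the first part of \eqref{eq:lam} follows.

Given $\tau_j=2\theta$, the set $S(\theta)$ has its original law conditioned on $j\notin S(\theta)$. This event has probability at least $1/2$. As $\sum_j\Om_j\preceq\Id$, we get
$$\sum_j\E\beta_j\le\frac{24}\eps\int_0^1\E\tr\Pim_{t/2}\,dt\le48e^{-3}K\eps^2\le3K\eps^2.$$
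Finally, \eqref{eq:a} follows from $\sum_jf_j\le7K\eps\ell$ and $\int_0^1(\eps+t)^{-1}dt\le\ell$.
\end{IEEEproof}

\begin{lemma}[Replacing one user]\label{lem:rep}
Fix the labels, a matrix $\Mm\succeq\Nm_{S(\tau_j)}$, a number $y\in\mathbb R$ and a matrix $\Xm\succeq0$. If $\E\,\gv\gv\htp=e^{-y}\Rm_j(\Id+\Xm)\Rm_j\htp$, then
$$e^y\,\E\det(\Mm+\gv\gv\htp)\le\det(\Mm+q_j\Am_j)\exp\big\{c_j+q_j(e^y-1)+\lambda_j(1+\tr\Xm)\big\}.$$
\end{lemma}
\begin{IEEEproof}
Let $\Bm=q_j\Rm_j\htp\Mm^{-1}\Rm_j$, so that $\|\Bm\|\le\lambda_j$. By \eqref{eq:rankone}, the left side equals $q_j^{-1}x\det\Mm$, where $x=q_je^y+\tr\Bm+\tr\Xm\Bm$. Now
$$\log x\le\frac x{1+\lambda_j}-1+\log(1+\lambda_j)\le q_je^y-1+\frac{\tr\Bm}{1+\lambda_j}+\lambda_j(1+\tr\Xm).$$
It remains to use $\tr\Bm/(1+\lambda_j)\le\log\det(\Id+\Bm)$ and $\det\Mm\det(\Id+\Bm)=\det(\Mm+q_j\Am_j)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:det}]
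\emph{Upper bound.} Fix the labels and start from $\det(\Id+\Hm\Hm\htp)\le\det(\Nm_\emptyset+\Hm\Hm\htp)$. Average over the users in order of increasing label, using Lemma~\ref{lem:rep} with $y=0$ and $\Xm=0$. When user $j$ is reached, the users in $S(\tau_j)$ have been replaced, so the lemma applies conditionally on the remaining users. With \eqref{eq:full}, this gives $\log\E\det(\Id+\Hm\Hm\htp)\le\DE+\sum_j(f_j+\lambda_j)$. Now average over the labels and use \eqref{eq:a}.

\emph{Lower bound.} We follow the induction of \cite{gurvits}, with two variables per user. Split off a top eigenvector of $\Om_j$. This gives $\Am_j=\Am_j'+\Am_j''$ with both parts nonnegative definite, $\Am_j'$ of rank at most one, and
$$q_j\tr\Am_j'\Tm=\eps_j,\qquad q_j\tr\Am_j''\Tm=p_j:=r_j-\eps_j.$$
Let $G_0=\det(\Id+\sum_j(s_j\Am_j'+t_j\Am_j''))$ and $G_j=(1+\partial_{s_j}+\partial_{t_j})G_{j-1}|_{s_j=t_j=0}$. By \eqref{eq:rankone}, $G_K=\E\det(\Id+\Hm\Hm\htp)$. Every $G_j$ has nonnegative coefficients and constant term at least one, and is affine in each remaining $s_k$.

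Every $G_j$ is also stable. Indeed, let $G$ be stable and let all variables lie in the upper half-plane. Factoring $G$ in the $i$th variable shows that $\partial_iG/G$ is zero or has negative imaginary part. Thus $1+\partial_sG/G+\partial_tG/G\ne0$, and Lemma~\ref{lem:stable} allows us to set $s=t=0$.

Fix the variables of the users $k>j$ at positive values, and write $Q(s,t)$ for $G_{j-1}$ as a function of $(s_j,t_j)$. Let $(\mu,\nu)$ be the gradient of $\log Q$ at the origin. Lemma~\ref{lem:stable} gives $Q(s,t)\le Q(0,0)(1+\mu s)e^{\nu t}$ for $s,t\ge0$. Reading powers with exponent zero as one, we obtain
\begin{align*}
\inf_{s,t>0}\frac{Q(s,t)}{s^{\eps_j}t^{p_j}}
\le Q(0,0)\,\frac{e^{p_j}(\mu/\eps_j)^{\eps_j}(\nu/p_j)^{p_j}}{(1-\eps_j)^{1-\eps_j}}
\le Q(0,0)(1+\mu+\nu)\,\frac{e^{p_j}q_j^{q_j}}{(1-\eps_j)^{1-\eps_j}}.
\end{align*}
The second step is the arithmetic--geometric mean inequality with the weights $q_j,\eps_j,p_j$, which sum to one. Since $Q(0,0)(1+\mu+\nu)=G_j$, induction yields
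$$G_K\ge\prod_j\frac{(1-\eps_j)^{1-\eps_j}}{e^{p_j}q_j^{q_j}}\ \inf_{s,t>0}\frac{G_0(s,t)}{\prod_js_j^{\eps_j}t_j^{p_j}}.$$
The last ratio is log-convex in the logarithms of the variables, and $s_j=t_j=q_j$ is a critical point. Its infimum is therefore $\det\Tm^{-1}\prod_jq_j^{-r_j}$. It follows that
$$\log G_K\ge\DE+\sum_j\big(\eps_j+(1-\eps_j)\log(1-\eps_j)\big)\ge\DE+\frac12\sum_j\eps_j^2.$$
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: Perturbing the powers.} A small random change of the powers lets us prove both bounds together. Put $\eta=(8\ell)^{-1/2}$ and $\kappa'=(1+\eta)^2\kappa$. Let $d_j$ be independent signs with $\Pr(d_j=\pm1)=(1\pm\eta r_j)/2$, independent of the fading and the labels. Define
$$Z=\frac{\det\big(\Id+\sum_j(1+\eta d_j)\hv_j\hv_j\htp\big)}{\prod_j(1+\eta d_jr_j)}.$$
The signs do not affect averages of determinants, because
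\begin{align}\label{eq:sign}
\E\frac1{1+\eta d_jr_j}=\E\frac{1+\eta d_j}{1+\eta d_jr_j}=1.
\end{align}
In particular, $\E Z=\E\det(\Id+\Hm\Hm\htp)$.

Fix $\Hm$ and numbers $|\zeta_j|\le1/2$. The determinant is affine in each $d_j$, and $\log\det$ is concave. Averaging over the signs therefore gives
$$\E_d\Big[Z\prod_j(1+\zeta_jd_j)\Big]=\det\Big(\Id+\sum_j(1+\eta\zeta_j)\hv_j\hv_j\htp\Big)\le\exp\Big(\MI+\eta\sum_j\zeta_j(1-\mse_j)\Big).$$
Also $\E\log(1+\zeta_jd_j)\ge\eta\zeta_jr_j-\zeta_j^2$. Apply Jensen's inequality, choose $\zeta_j=\eta(\mse_j-q_j)/2$, and average over $\Hm$. The result is
\begin{align}\label{eq:dither}
\E\log Z\le\E\MI-\frac1{32\ell}\sum_j\E(\mse_j-q_j)^2.
\end{align}

For $S\subseteq[K]$, let $Z_S$ be the average of $Z$ over $(\wv_j,d_j)_{j\in S}$. Define
$$g(\theta)=\log\E Z-\E\log Z_{S(\theta)},\qquad 0\le\theta\le1.$$
Each $\log Z_S$ is integrable, since $Z_S$ is integrable and at least $(1+\eta)^{-K}$. So $g$ is a polynomial in $\theta$, with $g\ge0$ and $g(1)=0$. Theorem~\ref{th:det} gives $\E\log Z\ge\DE-g(0)$ and, by Jensen's inequality, $\E\MI\le\DE+a$. Combining these with \eqref{eq:dither},
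\begin{align}\label{eq:reduce}
-g(0)\le\E\MI-\DE\le a,\qquad \sum_j\E(\mse_j-q_j)^2\le32\ell\,\big(a+g(0)\big).
\end{align}
It remains to show $g(0)\le C_\kappa K\Delta$.

\emph{Step 2: The loss from one user.} For $j\in S$, the rank-one determinant formula gives
$$Z_{S\setminus j}=\frac{\alpha+(1+\eta d_j)\wv_j\htp\Qm\wv_j}{1+\eta d_jr_j},$$
where $\alpha>0$ and $\Qm\succeq0$ are functions of $(\wv_k,d_k)_{k\notin S}$. By \eqref{eq:sign}, $Z_S=\alpha+\tr\Qm$. Put $\rh_j=\Qm/Z_S$ and $b_j=\tr\rh_j<1$, suppressing the dependence on $S$. Then
$$\frac{Z_{S\setminus j}}{Z_S}=\frac{1+\eta d_jb_j}{1+\eta d_jr_j}\big(1-\tr\rh'+\wv_j\htp\rh'\wv_j\big),\qquad \rh'=\frac{1+\eta d_j}{1+\eta d_jb_j}\,\rh_j.$$
Here $\tr\rh'\le1$ and $\tr(\rh')^2\le(1+\eta)^2\tr\rh_j^2$. Average over $(\wv_j,d_j)$, using Definition~\ref{def:reg} for the second factor and $\log x\le x-1$ for the reciprocal of the first. This gives
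$$\E_j\log\frac{Z_S}{Z_{S\setminus j}}\le\kappa'\tr\rh_j^2+\frac{\eta^2(b_j-r_j)^2}{1-\eta^2b_j^2}\le\kappa'\tr\rh_j^2+\frac{(b_j-r_j)^2}{4\ell}.$$
From now on let $S=S(\theta)$, and set
$$U(\theta)=\E\sum_{j\in S}\tr\rh_j^2,\qquad V(\theta)=\E\sum_{j\in S}(b_j-r_j)^2.$$
Each user belongs to $S$ independently with probability $\theta$. Differentiating in these probabilities gives
\begin{align}\label{eq:deriv}
-\theta g'(\theta)=\E\sum_{j\in S}\log\frac{Z_S}{Z_{S\setminus j}}\le\kappa'U+\frac V{4\ell}\le\frac{\kappa'}u\Big(uU+\frac V4\Big)
\end{align}
for every $0<u\le\kappa'\ell$. Since $U,V\le\theta K$, we also have
\begin{align}\label{eq:crude}
-g'(\theta)\le(\kappa'+1)K.
\end{align}

\emph{Step 3: Bounding $U$ and $V$ by $g$.} We claim that, for every $m\ge0$,
\begin{align}\label{eq:key}
mU+\frac V4\le g(\theta)+(2+m)a+e^m\,\E\sum_{j\in S}\lambda_j\tr\rh_j^2.
\end{align}
Write $\Bm_S=\sum_{k\notin S}(1+\eta d_k)\hv_k\hv_k\htp$ and $D_S=\prod_{k\notin S}(1+\eta d_kr_k)$, and define
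$$F_S=\log\frac{\det(\Nm_S+\Bm_S)}{D_S}+\sum_{j\in S}c_j.$$
For fixed labels, average $e^{F_S}$ over the users outside $S$ in order of increasing label. By \eqref{eq:sign}, Lemma~\ref{lem:rep} and \eqref{eq:full}, this average is at most $\exp(\DE+\sum_jf_j+\sum_{j\notin S}\lambda_j)$. Jensen's inequality and \eqref{eq:a} give $\E F_S\le\DE+a$. Since $\DE\le\log\E Z$, it follows that
\begin{align}\label{eq:FZ}
\E[F_S-\log Z_S]\le g(\theta)+a.
\end{align}

Now fix the labels and $(\wv_k,d_k)_{k\notin S}$. For $j\in S$, let $\rh_j=\sum_{i=1}^N\rho_{ji}\vv_{ji}\vv_{ji}\htp$ be a spectral decomposition. For real parameters $y=(y_{ji})$, $j\in S$, $0\le i\le N$, put
$$\Phi(y)=\frac{\exp(\sum_{j\in S}y_{j0})}{D_S}\ \E\det\Big(\Id+\Bm_S+\sum_{j\in S}\gv_j\gv_j\htp\Big),$$
where the $\gv_j$ are independent centered complex Gaussian vectors with covariance matrices
$$e^{-y_{j0}}\Rm_j\Big(\sum_{i=1}^Ne^{y_{ji}}\vv_{ji}\vv_{ji}\htp\Big)\Rm_j\htp.$$
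By \eqref{eq:rankone}, only these covariance matrices matter, so $\Phi(0)=Z_S$. If only the parameters of user $j$ are nonzero, then $\Phi(y)/Z_S=(1-b_j)e^{y_{j0}}+\sum_{i\ge1}\rho_{ji}e^{y_{ji}}$. This identifies the gradient of $\log\Phi$ at zero.

By the Cauchy--Binet formula, $\Phi$ is a polynomial in the $e^{y_{ji}}$ whose coefficients are positive multiples of Gram determinants of the vectors $(\Id+\Bm_S)^{-1/2}\Rm_j\vv_{ji}$. Hence $\log\Phi$ is convex. Choose $y_{j0}=(r_j-b_j)/2$, and $y_{ji}=m\rho_{ji}$ for $i\ge1$. Convexity gives
$$\log\Phi(y)\ge\log Z_S+\sum_{j\in S}\big(y_{j0}(1-b_j)+m\tr\rh_j^2\big).$$
For an upper bound, enlarge $\Id$ to $\Nm_\emptyset$ in the definition of $\Phi$. Then apply Lemma~\ref{lem:rep} to the users of $S$ in order of increasing label, with $\Xm_j=e^{m\rh_j}-\Id$. This gives
$$\log\Phi(y)\le F_S+\sum_{j\in S}\big(q_j(e^{y_{j0}}-1)+\lambda_j(1+\tr\Xm_j)\big).$$
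The exponential series shows $\tr\Xm_j\le m+e^m\tr\rh_j^2$. Since $|y_{j0}|\le1/2$,
$$y_{j0}(1-b_j)-q_j(e^{y_{j0}}-1)\ge y_{j0}(r_j-b_j)-y_{j0}^2=\frac{(r_j-b_j)^2}4.$$
Comparing the two bounds on $\log\Phi(y)$, we obtain
$$\sum_{j\in S}\Big(m\tr\rh_j^2+\frac{(b_j-r_j)^2}4\Big)\le F_S-\log Z_S+\sum_{j\in S}\lambda_j\big(1+m+e^m\tr\rh_j^2\big).$$
Taking expectations and using \eqref{eq:a} and \eqref{eq:FZ} proves \eqref{eq:key}.

\emph{Step 4: Case (a).} Let $\theta_0=49\eps\ell$. If $e^2\theta_0\ge1$, then \eqref{eq:crude} already gives $g(0)\le(\kappa'+1)Ke^2\theta_0$, which suffices. Otherwise, for $e^2\theta_0\le\theta\le1$, choose $m=\log(\theta/\theta_0)\in[2,\ell]$.

The matrices $\rh_j$ depend on the labels only through $S$. Given $S$, the label of each $j\in S$ is uniform on $[0,\theta]$. Since $\eps_j\le\eps$, the conditional mean of $49\eps_j/(\eps+\tau_j)$ is at most $\theta_0/\theta=e^{-m}$. As $e^m\le1/\eps$ and $\tr\rh_j^2\le1$, \eqref{eq:lam} bounds the last term of \eqref{eq:key} by $U+3K\eps\le U+a$. With $u=m-1\ge1$, we obtain
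$$uU+\frac V4\le g+(4+u)a\le g+5ua.$$
Regard $g$ as a function of $u=\log(\theta/\theta_0)-1$. Then \eqref{eq:deriv} becomes
$$-\frac{d}{du}\big(u^{\kappa'}g\big)\le5\kappa'a\,u^{\kappa'}.$$
Integrate from $u=1$ to the value of $u$ at $\theta=1$, where $g=0$ and $u\le\ell$. On the remaining interval $0\le\theta\le e^2\theta_0$, use \eqref{eq:crude}. This yields
$$g(0)\le5a\,\ell^{\kappa'+1}+(\kappa'+1)Ke^2\theta_0.$$
Finally, $\kappa'\le\kappa+3\kappa\eta$ and $\eta\log\ell\le1$, so $\ell^{\kappa'}\le e^{3\kappa}\ell^\kappa$. Hence $g(0)\le C_\kappa K\eps\ell^{\kappa+2}$.

\emph{Step 5: Case (b).} By \eqref{eq:a}, the right side of \eqref{eq:key} is at most $g+3e^ma$. Take $u=m=\sqrt{\kappa'\ell}$. Then \eqref{eq:deriv} gives $-\theta g'\le(\kappa'/m)(g+3e^ma)$, and therefore
$$g(\eps)\le3e^ma\,\eps^{-\kappa'/m}\le3a\,e^{2m}.$$
By \eqref{eq:crude}, $g(0)\le g(\eps)+(\kappa'+1)K\eps$. Since $m=\sqrt{\kappa\ell}+\sqrt{\kappa/8}$, we conclude that $g(0)\le C_\kappa K\eps\ell e^{2\sqrt{\kappa\ell}}$. In both cases, \eqref{eq:reduce} completes the proof.
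\end{IEEEproof}

\end{document}
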